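# Sharp limits for machine learning estimation of genetic relatedness on the liability scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo et al. (2023) showed that genetic covariance and genetic correlation on a link scale can be estimated at the root-$n$ rate from machine learning fits with $L_4$ error $o(n^{-1/4})$, provided that the link has a bounded Lipschitz derivative. The probit and logit links do not. We study these links when the fits are used as black boxes and the tails of the genetic values are bounded by a multiple of those in a normal liability threshold model with heritability $H$. For the probit link we find the minimax rate up to constants, except at no more than two values of $H$, where we find its exponent. The result covers any sample overlap and errors measured on the probability scale, on the liability scale or by log loss. With $L_4$ error $o(n^{-1/4})$ on the probability scale, root-$n$ estimation is possible if $H<1/5$ and impossible if $H>1/5$. On the liability scale the threshold is $1/2$. With $L_2$ error $r$ on the liability scale, the usual second-order term $r^2$ becomes $r^{2/(1+H)+o(1)}$. For the logit link, $L_q$ error $n^{-1/4}$ gives the root-$n$ rate for every $q>2$, but not for $q=2$.

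*Keywords:* Genetic covariance; Heritability; Liability threshold model; Minimax lower bound; Structure-agnostic estimation.

## 1 Introduction

The genetic relatedness of two diseases is usually reported on the liability scale. Let $Y$ and $Z$ be binary traits, let $X$ be the genetic predictors, and put $m(X)=E(Y\mid X)$ and $h(X)=E(Z\mid X)$. For a distribution function $F$, the genetic values are $u=F^{-1}(m)$ and $v=F^{-1}(h)$. The genetic covariance and genetic correlation are

$$
I=\operatorname{cov}\{u(X),v(X)\},\qquad \rho=\frac{I}{\sqrt{\operatorname{var}\{u(X)\}\operatorname{var}\{v(X)\}}}.
$$

The logistic $F$ gives the log-odds scale. The normal $F=\Phi$ gives the liability threshold model of Falconer (1965), in which a genetic value with variance $\tau^2$ corresponds to heritability $H=\tau^2/(1+\tau^2)$.

Most estimators of these quantities rest on linear or generalized linear models (Weissbrod et al., 2018; Guo et al., 2019; Wang et al., 2021; Ma et al., 2022). Guo et al. (2023) removed such models by means of double machine learning (Chernozhukov et al., 2018). Their Theorem 4.1 gives root-$n$ inference when $m$ and $h$ are learned with $L_4$ error $o(n^{-1/4})$. It also assumes that $F^{-1}$ has a bounded derivative. For the probit and logit links this requires risks bounded away from 0 and 1. Normal genetic values, including those in that paper's logistic simulation, are therefore not covered.

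We ask how far that theorem can be extended, by any estimator. We use the structure-agnostic framework of Balakrishnan et al. (2023), in which the regression functions are known only through fitted functions and bounds on their errors. Under boundedness conditions, Jin and Syrgkanis (2025) showed that first-order debiasing is optimal in this framework for many functionals, including a mean log-odds difference. With nuisance errors of size $r$, their rate is $n^{-1/2}+r^2$.

The closest work with unbounded weights concerns treatment effects under weak overlap. Khan and Tamer (2010) showed that the efficiency bound can be infinite, and Ma and Wang (2020) studied trimming. Dorn (2025) found the $L_q$ nuisance rates needed by Wald intervals for thresholded doubly robust estimators. We take the idea of trimming from this literature. In our problem the large weights come from the curvature of the link, and we prove matching lower bounds over all estimators.

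Our results assume a normal tail bound on the genetic values, indexed by $H$. First, for the probit link we determine the minimax rates for $I$ and $\rho$. Their exponents vary continuously with $H$, and the accuracy assumed by Guo et al. (2023) suffices for $H<1/5$ but not for $H>1/5$. Second, for the logit link their fourth moment can be replaced by any moment above the second, but not by the second. Third, we give confidence intervals in the root-$n$ cases with $L_4$ accuracy. We also give a probit estimator that attains the optimal exponent without tuning when errors are measured on the probability scale or by log loss.

Section 2 states the model. Sections 3 and 4 treat the probit and logit links. Section 5 covers inference and adaptation, and Section 6 concludes. All proofs are in the Appendix.

## 2 Model and accuracy of the fits

Let $F$ be the standard normal or standard logistic distribution function, with density $f$. The predictor $X\in\mathbb R^p$, $p\ge3$, has an arbitrary law. We observe $X$ on a set $\mathcal D=\mathcal D_y\cup\mathcal D_z$ of $N$ independent individuals, $Y$ on $\mathcal D_y$, and $Z$ on $\mathcal D_z$. These index sets are fixed, have sizes $N_y,N_z\ge3$, and may overlap in any way. Averages over $\mathcal D$, $\mathcal D_y$ and $\mathcal D_z$ are written $\mathbb P_N$, $\mathbb P_y$ and $\mathbb P_z$.

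Fix $\mu_y,\mu_z\ge0$, $\tau_y,\tau_z>0$ and $0<\nu\le\min(\tau_y^2,\tau_z^2)/4$. Put

$$
G_y(s)=\Phi\{(\mu_y-s)/\tau_y\},\qquad H_y=\tau_y^2/(1+\tau_y^2),
$$

and define $G_z$ and $H_z$ in the same way.

**Condition 2.1.** Both genetic values have variance at least $\nu$. For all $s\ge0$, $\Pr(|u|>s)\le4G_y(s)$ and $\Pr(|v|>s)\le4G_z(s)$.

The condition allows $u\sim N(-\mu_y,\tau_y^2)$, which for the probit link is the classical model with heritability $H_y$. In general $H_y$ is the heritability of the normal model that sets the tail bound.

We are also given fits $\hat u$ and $\hat v$, with $\hat m=F(\hat u)$ and $\hat h=F(\hat v)$. They are trained on other data and treated as fixed. Write $\mathrm{KL}(x,y)$ for the Kullback–Leibler divergence between Bernoulli laws with means $x$ and $y$.

**Condition 2.2.** One specified bound among the following holds, where $2\le q<\infty$ and $N_y^{-1/2}\le r_y\le1$:

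$$
(\mathrm P_q)\ \ E|\hat m-m|^q\le r_y^q,\qquad (\mathrm K)\ \ E\,\mathrm{KL}(m,\hat m)\le r_y^2,\qquad (\mathrm L_q)\ \ E|\hat u-u|^q\le r_y^q .
$$

The same bound holds for the second trait, with $N_z^{-1/2}\le r_z\le1$.

Thus $(\mathrm P_2)$ bounds the excess Brier score and $(\mathrm K)$ the excess log loss. Condition 4.3 of Guo et al. (2023) is $(\mathrm P_4)$ with errors $o(n^{-1/4})$. Together with our Condition 2.1, it implies all assumptions of their Theorem 4.1 except the one on the link.

The minimax risk is

$$
\mathcal R(I)=\sup_{\hat u,\hat v}\ \inf_{\hat I}\ \sup_P E_P|\hat I-I|,
$$

where $P$ ranges over the laws satisfying Conditions 2.1 and 2.2. We define $\mathcal R(\rho)$ likewise. Constants in $\lesssim$ and $\asymp$ do not depend on the sample sizes, the overlap or the errors $r_y,r_z$. In statements about one trait we use the letters for $Y$, drop the subscript, and write $n$ for its sample size.

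## 3 Minimax rates for the probit link

Let $T_t(x)=\max\{-t,\min(x,t)\}$, and choose cutoffs $t_y,t_z\ge2$. Set $\tilde u=T_{t_y}(\hat u)$ under $(\mathrm P_q)$ and $(\mathrm K)$, and $\tilde u=\hat u$ under $(\mathrm L_q)$. Fix $B\ge2\max(\tau_y/\tau_z,\tau_z/\tau_y)$, and define

$$
\zeta_y=\mathbb I(|\hat u|\le t_y)\frac{Y-\hat m}{f(\hat u)},\qquad C_u(w)=\mathbb P_y\{\zeta_y\,T_{Bt_y}(w)\}.
$$

Define $\tilde v$, $\zeta_z$ and $C_v$ symmetrically, and put $\tilde1=1$ and $C_1=0$. For $a,b\in\{u,v,1\}$, we estimate $E(ab)$ by

$$
\hat M_{ab}=\mathbb P_N(\tilde a\tilde b)+C_a(\tilde b)+C_b(\tilde a).\tag{3.1}
$$

This is a trimmed version of the influence function correction of Guo et al. (2023). Project each $\hat M_{ab}$ onto a fixed bounded interval whose interior contains all possible values of $E(ab)$. Then let $\hat I=\hat M_{uv}-\hat M_{u1}\hat M_{v1}$. The two variances are estimated in the same way and raised to $\nu/2$ if smaller, which gives $\hat\rho$.

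For each trait define

$$
R=n^{-1/2}+r^2+\inf_{t\ge2}\Psi(t),
$$

where

$$
\Psi(t)=\begin{cases}
G(t)+r^q/\Phi(-t)^q&\text{under }(\mathrm P_q),\\[3pt]
G(t)+r^2/\Phi(-t)&\text{under }(\mathrm K),\\[3pt]
t\,r\,G(t)^{1-1/q}+\dfrac{r^q}{t^q\,\Phi(-t)}+\Big\{\dfrac{G(t)}{n\Phi(-t)}\Big\}^{1/2}&\text{under }(\mathrm L_q).
\end{cases}
$$

**Theorem 3.1.** Let $F=\Phi$. Suppose that neither $H_y$ nor $H_z$ equals $1/2$ or, under $(\mathrm P_q)$, equals $(q-2)/(3q-2)$. Then

$$
\mathcal R(I)\asymp\mathcal R(\rho)\asymp R_y+R_z,
$$

and $\hat I$ and $\hat\rho$ attain this rate with suitable cutoffs. The lower bound also holds at the excluded values.

**Corollary 3.1.** Let $F=\Phi$, $N_y=N_z=n$ and $r_y=r_z=n^{-\alpha}$ with $0<\alpha\le1/2$. For every $H=\max(H_y,H_z)\in(0,1)$, both minimax risks equal $n^{-\theta+o(1)}$. Here $\theta=\min(1/2,2\alpha,\theta_*)$ and

$$
\theta_*=\begin{cases}
\dfrac{q\alpha(1-H)}{1+(q-1)H}&\text{under }(\mathrm P_q),\\[8pt]
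2\alpha(1-H)&\text{under }(\mathrm K),\\[3pt]
\alpha+(q-1)(1-H)\min\Big\{\dfrac{(q-1)\alpha}{q-1+H},\ \dfrac{1-2\alpha}{q-2+2H}\Big\}&\text{under }(\mathrm L_q).
\end{cases}
$$

The main cases are as follows.

| Accuracy | $\theta$ when $\alpha=1/4$ | Smallest $\alpha\le1/2$ with $\theta=1/2$ |
|---|---|---|
| $(\mathrm P_2)$ | $\frac{1-H}{2(1+H)}$ | $\frac{1+H}{4(1-H)}$ if $H\le\frac13$; otherwise none |
| $(\mathrm P_4)$ | $\min\{\frac12,\frac{1-H}{1+3H}\}$ | $\max\{\frac14,\frac{1+3H}{8(1-H)}\}$ if $H\le\frac37$; otherwise none |
| $(\mathrm K)$ | $\frac{1-H}2$ | $\frac1{4(1-H)}$ if $H\le\frac12$; otherwise none |
| $(\mathrm L_2)$ | $\frac1{2(1+H)}$ | $\frac{1+H}4$ if $H\le\frac12$; otherwise $\frac12$ |
| $(\mathrm L_4)$ | $\min\{\frac12,\frac{2-H}{2(1+H)}\}$ | $\frac14$ if $H\le\frac12$; otherwise $\frac12$ |

For example, at $H=1/2$ an $L_4$ error of $n^{-1/4}$ on the probability scale permits only the rate $n^{-1/5+o(1)}$. In the last two rows the required accuracy jumps at $H=1/2$. Above this value no $\alpha<1/2$ gives the root-$n$ rate, under any of our losses.

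**Remark 3.1.** Under $(\mathrm L_2)$ the rate contains the term $r^{2/(1+H)+o(1)}$, however large the sample is. The example behind it has a genetic reading. Consider the individuals whose fitted liability is near $-t$. Lower their true liability by a small amount $d$, except for a fraction of order $f(t)d$ whose liability is raised to about zero. This fraction acts like the carriers of rare, highly penetrant genotypes that the learner missed. The prevalence in the stratum is unchanged, so the fit remains exactly calibrated. Yet $I$ changes at first order in $d$.

**Remark 3.2.** The influence function of Guo et al. (2023) contains the term $(v-Ev)(Y-m)/f(u)$. For the probit link, $m(1-m)/f(u)^2\asymp e^{u^2/2}/(1+|u|)$. If $(u,v)$ is bivariate normal, this term therefore has finite variance exactly when $H_y<1/2$.

The barrier at $1/2$ remains under strong structural assumptions. The next result is an instance of the irregularity described by Khan and Tamer (2010). No fits are supplied in it.

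**Proposition 3.1.** Let $F=\Phi$, and let $X$ consist of a standard normal $X_1$ and an independent fair sign $X_2$. For each large $N_y$ there are two laws satisfying Condition 2.1, with the same $v$, that have the following properties.

(a) The function $u$ is increasing and infinitely differentiable in $X_1$, and each derivative is bounded uniformly in $N_y$.

(b) Every estimator of $I$ or of $\rho$ has risk at least $N_y^{-(1-H_y)+o(1)}$ under one of the two laws.

## 4 Minimax rates for the logit link

The logistic density has heavier tails than the genetic values, so there is no threshold in $\tau$. The choice of loss still matters.

**Theorem 4.1.** Let $F$ be logistic.

(a) Under $(\mathrm P_q)$ or $(\mathrm L_q)$ with $q>2$,
$$
\mathcal R(I)\asymp\mathcal R(\rho)\asymp N_y^{-1/2}+N_z^{-1/2}+r_y^2+r_z^2 .
$$

(b) Let $N_y=N_z=n$, $r_y=r_z=r\to0$ and $\tau=\max(\tau_y,\tau_z)$. Both minimax risks are of order
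$$
n^{-1/2}+r^2\exp\big[\{k\tau+o(1)\}\sqrt{\log(1/r)}\big],
$$
with $k=4$ under $(\mathrm P_2)$, and $k=2$ under $(\mathrm K)$ or $(\mathrm L_2)$.

In particular, an $L_2$ error of $n^{-1/4}$ divided by any fixed power of $\log n$ does not give the root-$n$ rate.

## 5 Confidence intervals and adaptive estimation

Let $\hat S_i^{ab}$ be the contribution of individual $i$ to (3.1), so that the right side of (3.1) is $\sum_i\hat S_i^{ab}$. Put

$$
\hat S_i=\hat S_i^{uv}-\hat M_{v1}\hat S_i^{u1}-\hat M_{u1}\hat S_i^{v1},\qquad \hat\sigma^2=\sum_{i\in\mathcal D}(\hat S_i-\mathbb P_N\hat S)^2 .
$$

**Theorem 5.1.** Fix a law satisfying Condition 2.1 for which $(u-Eu)(v-Ev)$ is not almost surely constant. Let $N_y\asymp N_z\to\infty$ and $r_y,r_z=o(N^{-1/4})$. Assume one of the following, with the cutoff chosen in this way for each trait.

(a) $(\mathrm P_4)$ holds, $F(-t)\asymp n^{-1/8}(\log n)^{1/4}$, and either $F$ is logistic or $H_y,H_z<1/5$.

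(b) $(\mathrm L_4)$ holds, $F(-t)\asymp n^{-1/2}$, and either $F$ is logistic or $H_y,H_z<1/2$.

Then
$$
\hat I-I=\mathbb P_y\Big\{\frac{Y-m}{f(u)}(v-Ev)\Big\}+\mathbb P_z\Big\{\frac{Z-h}{f(v)}(u-Eu)\Big\}+\mathbb P_N\{(u-Eu)(v-Ev)-I\}+o_p(N^{-1/2}),
$$
and $(\hat I-I)/\hat\sigma\to N(0,1)$ in distribution.

This is the expansion of Guo et al. (2023), now with unbounded links, and it justifies the usual Wald interval. The cutoffs depend only on the sample sizes.

Outside the root-$n$ regime the best cutoff depends on $r$ and $H$. Under $(\mathrm P_q)$ and $(\mathrm K)$ we can avoid it by capping the correction within risk strata. Let $N_y=N_z=n$, $\ell=\lceil\log n\rceil$, $\bar u=T_\ell(\hat u)$, $\bar v=T_\ell(\hat v)$ and $\bar1=1$. Let $A_1=\{|\hat u|\le1\}$ and $A_j=\{j-1<|\hat u|\le j\}$ for $j\ge2$. Define

$$
\bar C_u(w)=\sum_{j=1}^{\ell}T_{2\ell^2\mathbb P_N(A_j)}\Big(\mathbb P_y\Big\{\mathbb I_{A_j}\,w\,\frac{Y-\hat m}{f(\hat u)}\Big\}\Big),
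$$

define $\bar C_v$ symmetrically, and put $\bar C_1=0$. Using these in (3.1) gives moment estimates $\bar M_{ab}$. Form $\bar I$ and $\bar\rho$ from them without projection, raising the variance estimates to $1/\ell$ if smaller.

**Theorem 5.2.** In the setting of Corollary 3.1, under $(\mathrm P_q)$ or $(\mathrm K)$, the estimators $\bar I$ and $\bar\rho$ have maximal risk at most $n^{-\theta+o(1)}$. They use none of the parameters in Conditions 2.1 and 2.2.

## 6 Conclusions and discussions

On the probit scale and under a normal tail bound, the accuracy that black-box fits must have depends on heritability. The rate $n^{-1/4}$ never suffices in $L_2$ or in log loss. In $L_4$ it suffices below $H=1/5$ on the probability scale and below $H=1/2$ on the liability scale, and no estimator can move these thresholds.

The lower bounds do not apply to models that assume additivity or exact normality, since such models determine the tails from the centre. We have also treated the fits as fixed. We leave open whether refitting a learner class, as in Gu et al. (2026), changes the exponents, and how to adapt to an unknown $r$ under $(\mathrm L_q)$.

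## Appendix

*Notation:* Let $\kappa(s)=1+|s|$ for the probit link and $\kappa(s)=1$ for the logit link. Put $\lambda=f/\kappa$. Both $f$ and $\lambda$ are even and decrease in $|s|$, and $f$ is log-concave. Moreover,

$$
F(1-F)\asymp\lambda,\qquad |f'|\le\kappa f,\qquad f(s')\asymp f(s)\ \text{ and }\ \kappa(s')\asymp\kappa(s)\ \text{ if }|s'-s|\le3/\kappa(s).\tag{A1}
$$

By Mills' ratio, $(1+s)G(s)\asymp e^{-(s-\mu)^2/(2\tau^2)}$ and $-G'(s)/G(s)\asymp1+s$ for $s\ge0$. Hence, for $t\ge2$ and $j=1,2$,

$$
G(t-1/t)\asymp G(t)\asymp G(t)-G(t+1/t),\qquad E(|u|-t)_+^j\lesssim G(t)/t^j.\tag{A2}
$$

The identity $\mathrm{KL}(x,y)=\int_y^x(x-s)\{s(1-s)\}^{-1}ds$ shows that projecting both arguments onto an interval cannot increase $\mathrm{KL}$. Together with the chi-square bound, it also gives

$$
\frac{(x-y)^2}{2\{y(1-y)+|x-y|\}}\le\mathrm{KL}(x,y)\le\frac{(x-y)^2}{y(1-y)}.\tag{A3}
$$

Let $W=1+|u|+|v|$, which has bounded moments of every order, and let $\|\cdot\|$ be the $L_2$ norm. Under $(\mathrm K)$ we set $q=1$ and $\varepsilon=r^2$. Otherwise $\varepsilon=r^q$.

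Theorems 3.1 and 4.1 rest on four lemmas, which cover both links.

**Lemma A.1.** Fix $k>0$ and $j\in\mathbb R$. If $F$ is logistic or $k\tau^2<1$, then $E\{W^jf(u)^{-k}\}\lesssim1$. If $F=\Phi$ and $k\tau^2>1$, then for $t\ge2$,
$$
E\{\kappa(u)^jf(u)^{-k}\,\mathbb I(|u|\le t)\}\lesssim t^jG(t)f(t)^{-k}.
$$

*Proof.* The first claim follows from Condition 2.1 and Hölder's inequality. For the second, let $\phi(s)=(1+s)^jf(s)^{-k}$ and $\psi(s)=ks^2/2-(s-\mu)^2/(2\tau^2)$. The expectation is at most
$$
\phi(0)+4\int_0^t|\phi'(s)|G(s)\,ds\lesssim1+\int_0^t(1+s)^je^{\psi(s)}ds.
$$
Since $\psi(t)-\psi(s)\ge(k-\tau^{-2})t(t-s)/2$, this is $\lesssim t^{j-1}e^{\psi(t)}\asymp t^jG(t)f(t)^{-k}$. ∎

For one trait and a cutoff $t\ge2$, put
$$
\Delta=\tilde u-u,\qquad \delta=|\hat m-m|,\qquad \mathcal E=\{|\hat u|\le t,\ |\hat u-u|\le1/\kappa(\hat u)\},\qquad \bar G=G\{t-1/\kappa(t)\},
$$
and
$$
\beta(t)=\begin{cases}\{t/\kappa(t)\}\{\bar G+\varepsilon/\lambda(t)^q\}&\text{under }(\mathrm P_q)\text{ and }(\mathrm K),\\ t\,r\,\bar G^{1-1/q}+t^{1-q}r^q/f(t)&\text{under }(\mathrm L_q).\end{cases}
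$$
In Lemmas A.2 and A.3, for the probit link, we exclude the same values of $H$ as in Theorem 3.1.

**Lemma A.2.**

(a) $t\,E\{(|\Delta|+|\zeta|)\mathbb I_{\mathcal E^c}\}\lesssim\beta(t)$. Under $(\mathrm P_q)$ and $(\mathrm K)$, also $\Pr(\mathcal E^c)\lesssim\beta(t)$.

(b) $Q:=E\{(W\wedge t)\kappa(u)\Delta^2\mathbb I_{\mathcal E}\}\lesssim r^2+\beta(t)$.

(c) $\|\Delta\|^2\lesssim r^2+\beta(t)$.

*Proof.* (a) Since $E(|Y-\hat m|\mid X)\le\delta+2\hat m(1-\hat m)$,
$$
E(|\zeta|\mid X)\lesssim\mathbb I(|\hat u|\le t)\{\delta/f(\hat u)+1/\kappa(\hat u)\}.\tag{A4}
$$

First assume $(\mathrm L_q)$. On $\mathcal E^c\cap\{|\Delta|\le1/\kappa(t)\}$ we have $|\hat u|>t$, so $\zeta=0$ and $|u|>t-1/\kappa(t)$. By Hölder's inequality this set contributes $\lesssim r\bar G^{1-1/q}$ to the expectation.

On the rest of $\mathcal E^c$ we have $2t|\Delta|>1$, and we claim that
$$
|\Delta|+E(|\zeta|\mid X)\lesssim|\Delta|^q/\{t^qf(t)\}.
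$$
Since $1+|\Delta|\lesssim t^q|\Delta|^q$ and $t^{2q}f(t)\lesssim1$, only $\delta/f(\hat u)$ on $\{|\hat u|\le t\}$ needs attention. If $|\Delta|\ge t/2$, use $\delta/f(\hat u)\le1/f(t)$. If $|\Delta|<t/2$, log-concavity gives $\delta/f(\hat u)\le tf(t/2)/f(t)$. The claim then follows from $1<(2t|\Delta|)^q$ and $t^{2q+1}f(t/2)\lesssim1$. Taking expectations proves (a) under $(\mathrm L_q)$.

Now assume $(\mathrm P_q)$ or $(\mathrm K)$. Let $u_t=T_t(u)$, $\eta=(|u|-t)_+$ and $\delta_t=|F(u_t)-F(\tilde u)|\le\delta$. If $|\hat u|\le t$, then $\delta\le\delta_t+f(t)\eta$. By (A4),
$$
|\Delta|+E(|\zeta|\mid X)\lesssim\eta+\Gamma,\qquad \Gamma=|u_t-\tilde u|+\delta_t/f(\tilde u)+1/\kappa(\tilde u).
$$
The term $\eta$ is controlled by (A2). We split $\mathcal E^c$ into two parts.

Where $|u_t-\tilde u|\le1/\kappa(\tilde u)$, either $|\hat u|>t$ or $|u|>t$. In both cases $|u|\ge t-1/\kappa(t)$ and $|\tilde u|\ge t-1$. This part has probability at most $4\bar G$, and on it $\Gamma\lesssim1/\kappa(t)$ by (A1).

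Where $|u_t-\tilde u|>1/\kappa(\tilde u)$, (A1) gives $\delta_t\gtrsim\lambda(\tilde u)\ge\lambda(t)$. Also $|u_t-\tilde u|\le\delta_t/f(t)$, so $\Gamma\lesssim\delta_t/f(t)$. On this part $\delta_t\lesssim\delta^q/\lambda(t)^{q-1}$, and $\delta_t\lesssim\mathrm{KL}(m,\hat m)$ by (A3). Under either loss, the part has probability $\lesssim\varepsilon/\lambda(t)^q$ and contributes $\lesssim\varepsilon/\{\kappa(t)\lambda(t)^q\}$ to $E\Gamma$. This proves (a).

(b) On $\mathcal E$ we have $\tilde u=\hat u$, $|u|\le t':=t+1/\kappa(t)$, and $\delta\asymp f(u)|\Delta|\lesssim\lambda(u)$.

- Under $(\mathrm L_2)$, $Q\lesssim t^2r^2\lesssim\beta(t)$.
- Under $(\mathrm L_q)$ with $q>2$, $Q\le E(W^2\Delta^2)\lesssim r^2$.
- Under $(\mathrm K)$, (A3) gives $\mathrm{KL}(m,\hat m)\gtrsim\kappa(u)f(u)\Delta^2$ on $\mathcal E$. Hence $Q\lesssim tr^2/f(t)\le\beta(t)$.
- Under $(\mathrm P_2)$, $Q\lesssim t\kappa(t)r^2/f(t)^2\le\beta(t)$.

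Under $(\mathrm P_q)$ with $q>2$, put $k=2q/(q-2)$. Hölder's inequality gives
$$
Q\lesssim r^2\Big(E\big[\{(W\wedge t)\kappa(u)\}^{k/2}f(u)^{-k}\,\mathbb I(|u|\le t')\big]\Big)^{2/k}.
$$
By Lemma A.1 this is $\lesssim r^2$ if $F$ is logistic or $k\tau^2<1$. If $F=\Phi$ and $k\tau^2>1$, it is
$$
\lesssim\{r/\lambda(t)\}^2G(t)^{1-2/q}\le G(t)+r^q/\lambda(t)^q .
$$
The case $k\tau^2=1$ is the excluded value $H=(q-2)/(3q-2)$.

(c) This is immediate under $(\mathrm L_q)$. Otherwise use (b) on $\mathcal E$. On $\mathcal E^c$ use $\Delta^2\le2\eta^2+4t|\Delta|$, together with (A2) and (a). ∎

**Lemma A.3.** Suppose that $2\le t\lesssim\log n$ for each trait. Put $s(t)=[G(t)/\{n\lambda(t)\}]^{1/2}$ if $F=\Phi$ and $H>1/2$, and $s(t)=0$ otherwise. Let $\bar\beta=r_y^2+r_z^2+\beta_y(t_y)+\beta_z(t_z)$. Then
$$
E|\hat I-I|+E|\hat\rho-\rho|\lesssim N_y^{-1/2}+N_z^{-1/2}+\bar\beta+s_y(t_y)+s_z(t_z).
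$$

*Proof.* Both estimators are Lipschitz functions of the $\hat M_{ab}$, and $E|\mathbb P_N(ab)-E(ab)|\lesssim N^{-1/2}$. So it suffices to bound $\hat M_{ab}-\mathbb P_N(ab)$.

Let $\Delta_a=\tilde a-a$. For $a\in\{u,v\}$ with cutoff $t_a$, put $w_{ab}=T_{Bt_a}(\tilde b)$ and $J_{ab}=\mathbb P_N(\Delta_aw_{ab})+C_a(\tilde b)$. For $a=1$ set both to zero. Then
$$
\hat M_{ab}-\mathbb P_N(ab)=J_{ab}+J_{ba}+\mathbb P_N\{\Delta_a(b-w_{ab})+\Delta_b(a-w_{ba})+\Delta_a\Delta_b\}.\tag{A5}
$$
We have $|b-w_{ub}|\le(|b|-Bt_y)_++|\Delta_b|$. By (A2) and the choice of $B$, $\|(|b|-Bt_y)_+\|\lesssim G_y(t_y)$. The product $\|\Delta_u\|G_y(t_y)$ is at most $\beta_y(t_y)$ under $(\mathrm L_q)$, and at most $\|\Delta_u\|^2+G_y(t_y)$ otherwise. The same holds for $v$. By Lemma A.2(c), the function in braces in (A5) has $L_1$ norm $\lesssim\bar\beta$.

Consider $J_{ub}$ and write $w=w_{ub}$. Since $|w|\le Bt$, Lemma A.2(a) shows that the terms from $\mathcal E^c$ have $L_1$ norm $\lesssim\bar\beta$. On $\mathcal E$, Taylor's formula and (A1) give
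$$
|\Delta+E(\zeta\mid X)|\lesssim\kappa(u)\Delta^2\lesssim|\Delta|,\qquad \Delta^2+E(\zeta^2\mid X)\lesssim\{\kappa(u)f(u)\}^{-1}.\tag{A6}
$$
As $|w|\lesssim(W\wedge t)+|\Delta_b|$, the part of $J_{ub}$ from $\mathcal E$ has absolute mean $\lesssim Q+\|\Delta\|\|\Delta_b\|\lesssim\bar\beta$. Whatever the overlap, its standard deviation is $\lesssim(V/n)^{1/2}$, where
$$
V=E\big[w^2\,\mathbb I_{\mathcal E}/\{\kappa(u)f(u)\}\big].
$$

If $F=\Phi$ and $H>1/2$, Lemma A.1 with $k=1$ and $j=-1$ gives $V\lesssim tG(t)/f(t)\asymp ns(t)^2$.

Otherwise use $w^2\le4W^2+B^2t^2\,\mathbb I(|\Delta_b|>1)$. Lemma A.1 with some $k>1$, followed by the inequalities of Hölder and Markov, gives
$$
V\lesssim1+t^2(\bar\beta\wedge1)^{1-1/k}.\tag{A7}
$$
If $\bar\beta\le n^{-1/4}$, then $V\lesssim1$. If not, $(V/n)^{1/2}\lesssim n^{-1/2}\log n\lesssim\bar\beta$. The terms $J_{vb}$ are symmetric. ∎

The lower bounds use the following requirement on a depth $t$ and a shift $d$:
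$$
G(t)\{f(t)d\}^q\le c_0r^q\ \text{ under }(\mathrm P_q),\quad G(t)\kappa(t)f(t)d^2\le c_0r^2\ \text{ under }(\mathrm K),\quad G(t)d^q\le c_0r^q\ \text{ under }(\mathrm L_q).\tag{A8}
$$

**Lemma A.4.** There are constants $t_0\ge2$ and $c_0>0$ such that the following hold for $t\ge t_0$ and $0<d\le c_0/t$. Here $\mathcal R$ is either minimax risk.

(a) If (A8) holds, then $\mathcal R\gtrsim t\kappa(t)G(t)d^2$.

(b) If (A8) holds and $nG(t)\kappa(t)f(t)d^2\le c_0$, then $\mathcal R\gtrsim tG(t)d$.

(c) Under $(\mathrm L_q)$, if $G(t)\{d^q+t^qf(t)d\}\le c_0r^q$, then $\mathcal R\gtrsim tG(t)d$.

*Proof.* Throughout, $t_0$ is large and $c_0$ is small. Let $X_1\sim N(0,1)$, a fair sign $X_2$, and $X_3$ uniform on $[0,1)$ be independent. Any further coordinates are zero. In all laws below, $Y$ and $Z$ are independent given $X$. The null law has genetic values
$$
u_0=-\mu_y+\tau_yX_1,\qquad v_0=-\mu_z+\tau_zX_1X_2,
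$$
and the fits are $\hat u=u_0$ and $\hat v=v_0$. It satisfies both conditions, and $I=\rho=0$.

*The alternatives.* They keep $v=v_0$ and change $u$ only on
$$
A=\{-t-1/t\le u_0\le-t,\ X_2=1\}.
$$
By (A2), $\Pr(A)\asymp G(t)$. On $A$ we have $Ev_0-v_0\gtrsim t$.

For (b), set $u=u_0-d$ on $A$. For (a) take $D=d$, and for (c) take $D=t$. Let $\xi$ be a uniformly distributed function of $X_3$, specified below. On $A$, set $u=u_0+D$ if $\xi\le\pi$ and $u=u_0-d$ otherwise, where
$$
\pi=\frac{F(u_0)-F(u_0-d)}{F(u_0+D)-F(u_0-d)}.
$$
The average of $F(u)$ over $\xi$ is then exactly $F(u_0)$.

*Separation.* In (a), the mean of $u_0-u$ over $\xi$ is
$$
d\,\frac{F(u_0+d)-2F(u_0)+F(u_0-d)}{F(u_0+d)-F(u_0-d)}\gtrsim\kappa(t)d^2,
$$
because $f\asymp f(t)$ and $f'\asymp\kappa(t)f(t)$ on $[-t-2/t,-t+1/t]$. In (c) we have $\pi\lesssim f(t)d$, so the mean is $d-\pi(t+d)\ge d/2$. Hence
$$
I=E\{(u_0-u)(Ev_0-v_0)\}
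$$
is at least of the stated order in all three cases. The variances are bounded, so $\rho\gtrsim I$.

*Condition 2.1.* We have $|u|\le|u_0|+d$, and $u=u_0$ unless $|u|\le t+2$. For $s\le t+2$,
$$
\Pr(|u|>s)\le2G(s-d)\le4G(s),
$$
since $-G'/G\lesssim t$ on $(-\infty,t+2]$. For larger $s$ the probability is at most $2G(s)$. Also $\|u-u_0\|^2\le t^2G(t)\le\tau^2/4$, so $\operatorname{var}(u)\ge\nu$.

*Condition 2.2.* In (a) and (b), (A1) and (A3) bound the loss by a constant times the left side of (A8). In (c), $E|u-u_0|^q\lesssim G(t)\{d^q+t^qf(t)d\}$.

*Indistinguishability.* In (b), the divergence between the two laws of the data is $\lesssim nG(t)\kappa(t)f(t)d^2$. By Pinsker's inequality their total variation distance is at most $1/2$.

In (a) and (c) we mix over a fine partition, as in Robins et al. (2009) and Balakrishnan et al. (2023). Take $M=2N^2$ and independent uniform variables $\omega_0,\dots,\omega_{M-1}$ on $[0,1)$. Let $\xi$ be the fractional part of $MX_3+\omega_{\lfloor MX_3\rfloor}$. For every fixed $\omega$, $\xi$ is uniform and independent of $(X_1,X_2)$. So every component of the mixture satisfies both conditions, and all components share the same $I$ and $\rho$.

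With probability at least $1/2$, the $N$ values $\lfloor MX_{3i}\rfloor$ are distinct. Given such predictors, the $\xi_i$ are independent and uniform under the mixture, so the responses have exactly their null law. The total variation distance is again at most $1/2$.

Le Cam's inequality now bounds each risk below by a quarter of the separation. ∎

For $I$, the null law may instead have bivariate normal genetic values with any fixed nonzero correlation. Drop the restriction on $X_2$ from $A$. Then $E(v_0-Ev_0\mid u_0)$ has constant sign and order $t$ on $A$, and the rest of the proof is unchanged.

*Proof of Theorem 3.1:* Here $\lambda(t)\asymp\Phi(-t)\asymp f(t)/t$ and $\bar G\asymp G(t)$, so $\beta(t)\lesssim\Psi(t)$.

We also have $s(t)\lesssim\Psi(t)$. This is clear under $(\mathrm L_q)$. Otherwise, for $H>1/2$, start from $s(t)\le r(G/\lambda)^{1/2}$. Under $(\mathrm K)$ this is at most $G+r^2/\lambda$. Under $(\mathrm P_q)$, since $\lambda\lesssim G\le1$, it is $\lesssim G^{1-1/q}r/\lambda\le G+r^q/\lambda^q$.

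For $t>2\log n$ we have $\Psi(t)\gtrsim1\gtrsim\Psi(2)$, because $r\ge n^{-1/2}$. So the infimum may be restricted to $t\le2\log n$, and Lemma A.3 gives the upper bound.

By symmetry it remains to show $\mathcal R\gtrsim R_y$. Let $c$ be a small constant. At $t=t_0$, Lemma A.4(a) with $d=cr$ gives $\mathcal R\gtrsim r^2$, and Lemma A.4(b) with $d=cn^{-1/2}$ gives $\mathcal R\gtrsim n^{-1/2}$.

Under $(\mathrm P_q)$ or $(\mathrm K)$, take the smallest $t\ge t_0$ with $G(t)\lambda(t)^q\le\varepsilon$. At this point $G(t)\lambda(t)^q\asymp\varepsilon$. This follows from continuity if $t>t_0$, and from $\varepsilon\le1$ if $t=t_0$. Lemma A.4(a) with $d=c/t$ gives $\mathcal R\gtrsim G(t)\asymp\Psi(t)$.

Under $(\mathrm L_q)$, put
$$
d_0=rG(t)^{-1/q},\qquad d_1=\{t^qf(t)\}^{1/(q-1)},\qquad d_2=\{ntf(t)G(t)\}^{-1/2}.
$$
Then
$$
\Psi(t)\asymp tG(t)\{d_0+d_0(d_0/d_1)^{q-1}+d_2\}.
$$
Take the smallest $t\ge t_0$ at which $d_0\ge d_1$ or $d_0\le d_2$. It exists because $d_0/d_1\to\infty$. At this point $d_2\lesssim d_0\lesssim d_1$. This follows from continuity if $t>t_0$, and from $n^{-1/2}\le r\le1$ if $t=t_0$. Hence $\Psi(t)\asymp tG(t)d_0$ and $d_0\lesssim1/t$.

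Let $d=cd_0$. If $d_0\le d_2$, Lemma A.4(b) applies. If $d_0\ge d_1$, then $t^qf(t)d\le cd_0^q$, and Lemma A.4(c) applies. Either way $\mathcal R\gtrsim\Psi(t)$. ∎

*Proof of Corollary 3.1:* Write $t^2/2=x\log n$. Only bounded $x$ matter, and for these $\Phi(-t)=n^{-x+o(1)}$ and $G(t)=n^{-x/\tau^2+o(1)}$ uniformly. The exponent of $\inf\Psi$ is therefore the maximum over $x\ge0$ of
$$
\min\Big\{\frac x{\tau^2},\,q\alpha-qx\Big\},\qquad \min\Big\{\frac x{\tau^2},\,2\alpha-x\Big\},\qquad \min\Big\{\alpha+\frac{(q-1)x}{q\tau^2},\ q\alpha-x,\ \frac{1+x(\tau^{-2}-1)}2\Big\}
$$
in the three cases. In each case the first entry increases in $x$. Equating it with each of the others and substituting $\tau^2=H/(1-H)$ gives the expressions in $\theta_*$. Under $(\mathrm L_q)$ with $H\le1/2$, the third entry and its crossing value are both at least $1/2$, so they do not affect $\theta$. In all other cases the remaining entries decrease in $x$, and the maximum is the smallest crossing value.

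Since $\theta$ is nonincreasing in $H$, the larger heritability determines the rate. At an excluded value, apply the upper bound with a slightly larger $\tau$. This enlarges the model, and $\theta$ is continuous in $H$. ∎

*Proof of Proposition 3.1:* Take the null law of Lemma A.4 without $X_3$. Let $\chi$ be smooth, with values in $[0,1]$, support in $[-3,0]$, and value 1 on $[-2,-1]$. Fix $d\in(0,1]$ with $d\sup|\chi'|\le1/2$, and put
$$
u_1=u_0+d\,\chi(u_0+t)\,\mathbb I(X_2=1).
$$
Then (a) holds. For large $t$ we have $|u_1|\le|u_0|$ and $\|u_1-u_0\|\le\tau/2$, so Condition 2.1 holds.

By (A3), the divergence of the null law of the data from the alternative is at most $2nG(t)\Phi(1-t)$. Choose $t$ to make this $1/2$. Then $t^2/2=\{H+o(1)\}\log n$, and the total variation distance is at most $1/2$. Under the alternative,
$$
|\rho|\gtrsim|I|\gtrsim G(t+1)-G(t+2)=n^{-(1-H)+o(1)}.
$$
Le Cam's inequality gives (b). ∎

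*Proof of Theorem 4.1:* Here $\kappa=1$ and $f(t)\asymp e^{-t}$. Put $L=\log(1/r)$. The lower bounds $n^{-1/2}$ and $r^2$ follow as in Theorem 3.1.

(a) Take $t=2+\mu+3\tau\sqrt L$. Then $\bar G\le r^4$ and $te^{qt}r^{q-2}\lesssim1$, so $\beta(t)\lesssim r^2$. Apply Lemma A.3.

(b) We treat each trait with its own $\tau$. With $t=2+\mu+2\tau\sqrt L$ we have $\bar G\le r^2$ and $\beta(t)\lesssim tr^2e^{kt/2}$. Lemma A.3 gives the upper bound.

For the lower bound under $(\mathrm P_2)$ or $(\mathrm K)$, choose $t$ with $G(t)f(t)^{k/2}=r^2$ and apply Lemma A.4(a) with $d=c/t$. Under $(\mathrm L_2)$, choose $t$ with $G(t)t^4f(t)^2=r^2$ and apply Lemma A.4(c) with $d=ct^2f(t)$. In every case $t=\{2\tau+o(1)\}\sqrt L$ and $\mathcal R\gtrsim r^2e^{kt/2}/t$. ∎

*Proof of Theorem 5.1:* For the probit link, $\bar G=n^{-1/(8\tau^2)+o(1)}$ with $\tau^2<1/4$ in (a), and $\bar G=n^{-1/(2\tau^2)+o(1)}$ with $\tau^2<1$ in (b). For the logit link, $\bar G$ decays faster than any power of $n$. Substituting these into $\beta$ gives $\bar\beta=o(N^{-1/2})$.

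Use the notation of Lemma A.3, and let $\zeta^0=(Y-m)/f(u)$. We claim that
$$
\|w\Delta\mathbb I_{\mathcal E}\|+\|w\zeta\mathbb I_{\mathcal E}-b\zeta^0\|\to0.\tag{A9}
$$
On $\{|\Delta_b|>1\}$, the second moments of $w\Delta\mathbb I_{\mathcal E}$ and $w\zeta\mathbb I_{\mathcal E}$ tend to zero by the bound used for (A7). On the complement, both are dominated by a constant times $W(1+|\zeta^0|)$, which is square integrable by Lemma A.1. They converge in probability to $0$ and $b\zeta^0$, because $\|\Delta_u\|+\|\Delta_v\|\to0$ and $t\to\infty$. Dominated convergence gives (A9).

By (A9) and the bounds in the proof of Lemma A.3, $J_{ub}=\mathbb P_y(b\zeta^0)+o_p(N^{-1/2})$. The same holds for $v$. Equation (A5) and the delta method give the expansion.

Its leading term is a sum of independent variables of at most three types, each with finite variance. Its variance $\sigma^2$ is at least $N^{-1}\operatorname{var}\{(u-Eu)(v-Ev)\}$. Hence $(\hat I-I)/\sigma\to N(0,1)$.

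Finally, let $S_i$ be the version of $\hat S_i$ with the true functions and means and no trimming. By the above, $N\hat S_i^{ab}$ differs from its true version by terms that are either $o(1)$ in $L_2$ or $o(N^{-1/2})$ in $L_1$. For terms $x_i$ of the second kind, use $\mathbb P_N(x^2)\le N(\mathbb P_N|x|)^2$. It follows that $N\sum_i(\hat S_i-S_i)^2=o_p(1)$. The $S_i$ have a common mean, so the law of large numbers within each type gives $\hat\sigma/\sigma\to1$ in probability. ∎

*Proof of Theorem 5.2:* As in Corollary 3.1, we may assume that $H_y$ and $H_z$ are not excluded values. With probability $1-o(1/n)$, every individual has $|u|,|v|\le\ell$. On this event we use the identity
$$
\bar M_{ab}-\mathbb P_N(ab)=\big[\bar C_a(\bar b)-\mathbb P_N\{(a-\bar a)\bar b\}\big]+\big[\bar C_b(\bar a)-\mathbb P_N\{(b-\bar b)\bar a\}\big]-\mathbb P_N\{(\bar a-a)(\bar b-b)\}.
$$
For each trait choose an integer $t\le\ell$ with $\Psi(t)\le n^{-\theta+o(1)}$. This is possible because the best cutoff is of order $\sqrt{\log n}$, so rounding it changes $\Psi$ by a factor $n^{o(1)}$.

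Take $a=u$. The quantity $\mathbb P_N\{\mathbb I_{A_j}(u-\bar u)\bar b\}$ lies within the $j$th cap, so capping cannot increase the error in stratum $j$. For $j\le t$ the uncapped error is
$$
\mathbb P_N(\Delta\bar b\,\mathbb I_{A_j})+\mathbb P_y(\zeta\bar b\,\mathbb I_{A_j}).
$$
Since $|\bar b|\le\ell$, Lemmas A.1 and A.2 and (A6) bound its $L_1$ norm by a constant times $\ell\{n^{-1/2}+r^2+\beta(t)+s(t)\}$.

Individuals with $|\hat u|>t$ contribute at most $4\ell^2\mathbb P_N(|\hat u|>t)$. Also $(\bar u-u)^2\le\Delta^2+4\ell^2\,\mathbb I(|\hat u|>t)$. By Lemma A.2, $\Pr(|\hat u|>t)\lesssim\beta(t)$ and $\|\Delta\|^2\lesssim r^2+\beta(t)$.

Since $\beta+s\lesssim\Psi$ and $|\bar M_{ab}|\le5\ell^2$, we obtain $E|\bar M_{ab}-E(ab)|\le n^{-\theta+o(1)}$. On this bounded range, $\bar I$ and $\bar\rho$ are functions of the $\bar M_{ab}$ with Lipschitz constants $\ell^{O(1)}$. ∎
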